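\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{mathtools,amssymb,enumitem}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}
\newenvironment{nameproof}[1]{\par\noindent{\bf #1\ }}{\hfill\BlackBox\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ecc}{ecc}

\begin{document}
\begin{frontmatter}

\title{Universal Approximation Property of Fully Convolutional Neural Networks with Arbitrary Kernels, Dilations, and Strides}
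\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero padding allows a convolutional neural network (CNN) to approximate tensor-to-tensor functions that are not translation equivariant. Hwang and Kang found the depth needed for this when every layer has an undilated kernel of size three and the domain is a box. In this study, we treat all zero-padding architectures: each layer may have its own kernel shape, dilation, stride, and spatial domain. We describe the closure of such networks exactly, at every depth, and obtain necessary and sufficient conditions for uniform and for $L^p$ universal approximation. For kernel sizes $2k_1+1,\dots,2k_N+1$ and side length $d$, the uniform condition is $d-1\le\min\{\kappa,\,2(\kappa-k_1),\,2(\kappa-k_N)-k_1\}$, where $\kappa=\sum_l k_l$. If kernels of odd size $m\ge3$ may be dilated or strided, the minimum depth is exactly $1+\lceil\log_m(d+\lceil d/m\rceil-1)\rceil$ in $L^p$, and at most one more in the uniform norm. The results hold in every spatial dimension and for every non-polynomial continuous activation function.
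\end{abstract}

\end{frontmatter}

\section{Introduction}
A \textit{fully convolutional neural network} maps one tensor to another using only convolutional layers and a pointwise activation function. Such networks are standard in dense prediction tasks such as segmentation. They commonly combine several kernel sizes with striding \citep{long} or dilation \citep{yu}, and some operate on irregular sets of pixels \citep{graham}.

An architecture has the \textit{Universal Approximation Property} (UAP) if, given enough channels, it approximates every continuous tensor-to-tensor function uniformly on compact sets. \citet{hk} proved that, for zero-padding CNNs with undilated kernels of size three on a box with longest side $d$, the minimum depth for the UAP is
\begin{equation}\label{eq:hk}
2\ \text{ if } d\le 2,\qquad 3\ \text{ if } d=3,\qquad d-1\ \text{ if } d\ge4 .
\end{equation}
They remarked that their construction should adapt to other kernel sizes, and they left striding and dilation for future research.

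However, a construction does not tell us which architectures fail, and the value at $d=3$ shows that a large enough receptive field is not sufficient. The gap can be infinite: on signals of even length, the dilations $1,2,4,8,\dots$ do not give the UAP at any depth (Remark \ref{rem:doubling}).

We therefore determine \textbf{exactly which functions a given architecture approximates}, and derive depth formulas from this description. Our contributions are the following.
\begin{itemize}
\item We give necessary and sufficient conditions for the UAP and for its $L^p$ analogue, valid for arbitrary kernels, dilations, strides, and domains (Theorem \ref{thm:criterion}).
\item We solve the uniform condition in closed form for all sequences of rectangular kernels, including even and pointwise kernels (Theorems \ref{thm:interval} and \ref{thm:box}). Eq (\ref{eq:hk}) is a special case.
\item We show that dilation lowers the minimum depth from linear to logarithmic in $d$. We find the optimum exactly in $L^p$ and to within one layer in the uniform norm (Theorems \ref{thm:dilation} and \ref{thm:box}). For $3\times3$ kernels on $224\times224$ images, the uniform optimum is exactly $7$, whereas Eq (\ref{eq:hk}) gives $223$.
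\item For any fixed kernel containing the origin and any domain that it connects, we prove that the minimum depth is $\Delta$ or $\Delta+1$, where $\Delta$ is the graph diameter. For symmetric convex kernels and domains of large diameter, we give the exact value (Theorem \ref{thm:domain}).
\end{itemize}

\subsection{Organization}
Section 2 discusses earlier work, and Section 3 fixes the terminology. Section 4 proves the general criterion and applies it to one-dimensional CNNs. Section 5 covers multidimensional boxes and arbitrary domains, and Section 6 lists what remains open. The longer proofs are collected in the appendices.

\section{Related Works}
\citet{cybenko} proved the UAP of two-layered perceptrons with sigmoidal activation functions. We use the following form of the theorem of \citet{leshno}: if $\sigma$ is continuous and not a polynomial, then the span of the functions $z\mapsto\sigma(w\cdot z+\delta)$ is dense in $C(K,\R)$ for every compact $K\subset\R^n$.

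For CNNs, \citet{zhou} and \citet{he} studied networks ending in a fully connected layer, while \citet{petersen}, \citet{yarotsky}, and \citet{lin} studied invariant or equivariant targets. \citet{islam} and \citet{kayhan} observed experimentally that padding reveals absolute position.

The closest work is that of \citet{hk}. The idea that position information travels inward from the padded boundary, and thereby yields the UAP, is theirs. Their counterexample for $d=3$ is the smallest instance of the obstruction in Proposition \ref{prop:necessary}. They also bounded the width of deep, narrow CNNs, a question we do not address. More recently, \citet{stier} converted shallow CNNs into deep, narrow ones, and \citet{cai} characterized the UAP of flows controlled by zero-padding convolutions. These two works do not determine the minimum depth for the UAP.

Another line of research describes expressive power through the inputs that a network can separate. \citet{scarselli} did so for graph networks using unfolding trees. \citet{pacinia} showed that separation alone does not determine the closure of a shallow equivariant network, and \citet{pacinib} showed that an entrywise version does so after sufficient depth or a suitable readout layer. Our description of the hidden layers (Lemma \ref{lem:hidden}) follows this approach. An exact depth threshold also depends on the last convolution, which is linear and cannot be analyzed by separation. For that layer we use the classical anchored decomposition of a multivariate function \citep[see][]{kuo}, with the padding value as the anchor.

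\section{Notation and Definition}
\subsection{Notations}
For integers $a,b$, we write $[a,b]=\{n\in\Z:a\le n\le b\}$ and $r[a,b]=\{rn:n\in[a,b]\}$. Sums and differences of sets are taken elementwise. For a finite set $\Omega\subset\Z^D$, a tensor $x\in\R^{c\times\Omega}$ has components $x^\alpha_i$, where $\alpha$ is the channel and $i$ is the position. The vector $x_i\in\R^c$ is a \textit{pixel}. We denote by $\bar x$ the extension of $x$ to $\Z^D$ by zero, and we put $\bar x_{i+A}:=(\bar x_{i+u})_{u\in A}$. The standard basis of $\R^\Omega$ is $(e_i)_{i\in\Omega}$. A bar over a set of functions denotes its uniform closure.

Throughout, $\sigma$ is a non-polynomial continuous function, $c,c'\in\N$ are arbitrary, and $1\le p<\infty$.

\subsection{Definitions}
\begin{itemize}
\item \textbf{Architecture:} An architecture of depth $N\ge2$ is a list
\[
\cA=(\Omega_0,\dots,\Omega_N;S_1,\dots,S_N)
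\]
of non-empty finite subsets of $\Z^D$, called \textit{domains} and \textit{kernels}. Its $l$-th layer is any map $C_l:\R^{c_{l-1}\times\Omega_{l-1}}\to\R^{c_l\times\Omega_l}$ of the form
\begin{equation}
C_l(x)^\alpha_i=\delta^\alpha+\sum_{\beta=1}^{c_{l-1}}\sum_{s\in S_l}w^{\alpha,\beta}_s\,\bar x^\beta_{i+s}.
\end{equation}
Eq (\ref{eq:hk}) concerns $S_l=[-1,1]^D$, with all domains equal to one box. Dilation by $r$ replaces $S_l$ with $rS_l$. A stride of two corresponds to $\Omega_l=\Omega_{l-1}\cap2\Z^D$, with later kernels placed on the coarser lattice. A transposed convolution goes from the coarse domain back to the fine one.

\item \textbf{CNN:} $\Sigma^{\cA}_{c,c'}$ is the set of all maps $C_N\circ\sigma\circ\dots\circ\sigma\circ C_1$ with $c_0=c$, $c_N=c'$, and arbitrary $c_1,\dots,c_{N-1}$. Depth one is excluded because it gives only affine maps.

\item \textbf{Type:} Let $l\in[1,N-1]$ and $j\in\Omega_l$. A \textit{word} is a sequence $(s_l,s_{l-1},\dots)$ of between $0$ and $l$ letters, with $s_\mu\in S_\mu$. It is \textit{admissible at $j$} if $j+s_l+\dots+s_\mu\in\Omega_{\mu-1}$ for each of its letters $s_\mu$. The \textit{type} $T_l(j)$ is the set of words of length at most $l-1$ that are admissible at $j$. Every type contains the empty word. For $j\notin\Omega_l$ we put $T_l(j)=\emptyset$, which does not count as a type.

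Words of length $l$ are left out because the first layer cannot distinguish padding from an input pixel equal to zero.

\item \textbf{Receptive Field:} The \textit{window} of a type $\tau$ and the \textit{receptive field} of $j\in\Omega_l$ are
\begin{align}
W_l(\tau)&:=\{s_l+\dots+s_2:(s_l,\dots,s_2)\in\tau\}+S_1,\\
R_l(j)&:=\Omega_0\cap\big(j+W_l(T_l(j))\big).
\end{align}
For $l=1$ the window is $S_1$. The set $R_l(j)$ consists of the endpoints of the admissible words of length $l$. We omit the subscript when $l=N-1$, and we call $j\in\Omega_{N-1}$ \textit{global} if $R(j)=\Omega_0$.

\item \textbf{Pattern:} For a finite set $A\subset\Z^D$, possibly empty, let
\begin{equation}
P_A:=\{i\in\Omega_N:i+A\subset\Omega_0\}.
\end{equation}
We call $A$ a \textit{pattern} if $P_A\ne\emptyset$. There are finitely many patterns. For $s\in S_N$ and a type $\tau$ of layer $N-1$, let $\chi_{s,\tau}(i)$ be $1$ if $T(i+s)=\tau$ and $0$ otherwise. Define
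\begin{equation}
V_A:=\operatorname{span}\big\{\chi_{s,\tau}|_{P_A}:A\subset s+W(\tau)\big\}\subset\R^{P_A}.
\end{equation}
For $A=\emptyset$, we add the constant function $1$ to the spanning set.
\end{itemize}

\section{Main Theorem}
\subsection{Problem Formulation}
We say that $\cA$ has the \textit{UAP} if $\Sigma^\cA_{c,c'}$ is dense in $C(K,\R^{c'\times\Omega_N})$ for every compact $K\subset\R^{c\times\Omega_0}$. It has the \textit{$L^p$-UAP} if the same holds in $L^p(K,\R^{c'\times\Omega_N})$ with Lebesgue measure. The UAP implies the $L^p$-UAP. Networks can be run in parallel on separate channels, so all proofs may assume $c'=1$.

\begin{condition}\label{cond}
For every $i\in\Omega_N$, the set $i+S_N$ contains a global position.
\end{condition}

\begin{theorem}[The UAP of an Arbitrary Architecture]\label{thm:criterion}
Let $\cA$ be any architecture.
\begin{enumerate}[label=(\alph*)]
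\item $\cA$ has the UAP if and only if $V_A=\R^{P_A}$ for every pattern $A$. Otherwise, some monomial $e_i\prod_{u\in A}x^1_{i+u}$ cannot be approximated on any compact neighborhood of the origin.
\item $\cA$ has the $L^p$-UAP if and only if it satisfies Condition \ref{cond}.
\end{enumerate}
In particular, neither property depends on $\sigma$, $c$, $c'$, or $p$.
\end{theorem}

In Section \ref{sec:interval}, we evaluate the criterion for undilated kernels.

\begin{theorem}[The UAP for Arbitrary Kernel Sizes]\label{thm:interval}
Let $\Omega_l=[1,d]$ and $S_l=[-a_l,b_l]$ with $a_l,b_l\ge0$ for all $l$. Put $a=\sum_la_l$, $b=\sum_lb_l$, $w=a+b-a_N-b_N$, and
\[
\ell_-=\begin{cases}a-a_1&\text{if }w-a_1\ge d-1,\\0&\text{otherwise,}\end{cases}
\qquad
\ell_+=\begin{cases}b-b_1&\text{if }w-b_1\ge d-1,\\0&\text{otherwise.}\end{cases}
\]
Then the architecture has the UAP if and only if
\begin{equation}\label{eq:interval}
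d-1\le\min\{a,\ b,\ \ell_-+\ell_+\}.
\end{equation}
For $S_l=[-k_l,k_l]$ and $\kappa=\sum_lk_l$, this reads
\begin{equation}\label{eq:symmetric}
d-1\le\min\{\kappa,\ 2(\kappa-k_1),\ 2(\kappa-k_N)-k_1\}.
\end{equation}
\end{theorem}
When every $k_l=1$, Eq (\ref{eq:symmetric}) becomes $d-1\le\min\{N,2N-3\}$, which gives all three cases of Eq (\ref{eq:hk}).

In Section \ref{sec:dilation}, we optimize over all architectures with a given kernel size.

\begin{theorem}[The Minimum Depth with Dilations and Strides]\label{thm:dilation}
Let $m=2k+1\ge3$ and $d\ge2$, and put
\begin{equation}
\lambda:=1+\big\lceil\log_m\big(d+\lceil d/m\rceil-1\big)\big\rceil .
\end{equation}
Among the architectures with $\Omega_0=\Omega_N=[1,d]$ and $|S_l|\le m$ for all $l$, the minimum depth for the $L^p$-UAP is $\lambda$. The minimum depth $N^*$ for the UAP satisfies
\begin{equation}
\lambda\le N^*\le\min\{\lambda+1,\ \lceil\log_md\rceil+2\}.
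\end{equation}
The upper bounds are achieved by dilation alone, with $\Omega_l=[1,d]$ and $S_l=r_l[-k,k]$. In particular, $N^*=n+2$ whenever $d\le m^n<d+\lceil d/m\rceil-1$.
\end{theorem}

\subsection{Lemma}
We first remove the activation function from the problem. Let $\cE$ be the set of functions $f:\R^{c\times\Omega_0}\to\R^{\Omega_N}$ of the form
\begin{equation}\label{eq:E}
f(x)_i=\delta+\sum_{s\in S_N}\sum_\tau\chi_{s,\tau}(i)\,g_{s,\tau}\big(\bar x_{i+s+W(\tau)}\big),
\end{equation}
where $\delta\in\R$ and the functions $g_{s,\tau}$ are continuous.

\begin{lemma}\label{lem:hidden}
On every compact set, $\Sigma^\cA_{c,1}\subset\cE\subset\overline{\Sigma^\cA_{c,1}}$.
\end{lemma}
The proof is in \ref{app:hidden}. It shows by induction that a hidden channel can approximate any continuous function of the type and of the padded input on the window, and nothing else.

\subsection{Criterion for the Universal Approximation Property of CNNs}
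Fix $M>0$ and let $K_M=\{x\in\R^{c\times\Omega_0}:\|x\|_\infty\le M\}$. Let $A$ be a pattern, and let $z\in\R^{c\times A}$ satisfy $\|z\|_\infty\le M$. For $i\in P_A$ and $B\subset A$, let $z^{i,B}\in K_M$ be the tensor with pixel $z_u$ at $i+u$ for $u\in B$, and zero elsewhere. For $f\in C(K_M,\R^{\Omega_N})$, define $\partial_Af(z)\in\R^{P_A}$ by
\begin{equation}
\partial_Af(z)_i:=\sum_{B\subset A}(-1)^{|A\setminus B|}f(z^{i,B})_i .
\end{equation}
These differences describe the closure completely.

\begin{proposition}\label{prop:closure}
A function $f\in C(K_M,\R^{\Omega_N})$ belongs to $\overline{\Sigma^\cA_{c,1}}$ if and only if
\begin{equation}\label{eq:closure}
\partial_Af(z)\in V_A\quad\text{for all patterns $A$ and all $z$ with $\|z\|_\infty\le M$.}
\end{equation}
In that case, $f$ has an exact representation of the form (\ref{eq:E}).
\end{proposition}
\begin{proof}
The functions satisfying Eq (\ref{eq:closure}) form a closed vector space, and this space contains the constant $\delta$. By Lemma \ref{lem:hidden}, necessity only needs to be checked for a single term $f(x)_i=\chi_{s,\tau}(i)g(\bar x_{i+s+W(\tau)})$.

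For $x=z^{i,B}$ and any $u\in\Z^D$, the pixel $\bar x_{i+u}$ equals $z_u$ if $u\in B$ and $0$ otherwise. This does not depend on $i\in P_A$, so $\partial_Af(z)$ is a scalar multiple of $\chi_{s,\tau}|_{P_A}$. If $A\subset s+W(\tau)$, it lies in $V_A$. Otherwise, take $u\in A\setminus(s+W(\tau))$. The terms for $B$ and $B\cup\{u\}$ cancel, and $\partial_Af(z)=0$.

Conversely, assume Eq (\ref{eq:closure}). Choose a basis of each $V_A$ from its spanning set, and write
\[
\partial_Af(z)=\sum_\chi\gamma_{A,\chi}(z)\,\chi|_{P_A}.
\]
The coefficients are linear in $\partial_Af(z)$, hence continuous in $z$. If $z_u=0$ for some $u\in A$, the same cancellation gives $\partial_Af(z)=0$, and so $\gamma_{A,\chi}(z)=0$. When $i\notin P_A$, one of the pixels of $\bar x_{i+A}$ is padding. Therefore,
\begin{equation}\label{eq:vanish}
\gamma_{A,\chi}(\bar x_{i+A})=0\qquad\text{for }i\in\Omega_N\setminus P_A .
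\end{equation}
The patterns with $i\in P_A$ are exactly the subsets of $\Omega_0-i$. Inclusion--exclusion, followed by Eq (\ref{eq:vanish}), gives
\begin{equation}
f(x)_i=\sum_{A\subset\Omega_0-i}\partial_Af(\bar x_{i+A})_i=\sum_{A}\sum_\chi\chi(i)\,\gamma_{A,\chi}(\bar x_{i+A}).
\end{equation}
The last sum runs over all patterns, so its index set does not depend on $i$. Each term is either constant or has $\chi=\chi_{s,\tau}$ with $A\subset s+W(\tau)$. After extending the coefficients continuously beyond the cube, we obtain $f\in\cE$, and Lemma \ref{lem:hidden} applies.
\end{proof}

\begin{nameproof}{Proof of Theorem \ref{thm:criterion}}
Every compact set lies in some $K_M$, and both continuous and $L^p$ functions extend to $K_M$. It thus suffices to consider these cubes.

(a) If $V_A=\R^{P_A}$ for all $A$, then Eq (\ref{eq:closure}) holds for every $f$. Otherwise, choose $A$ and $i\in P_A$ with $e_i\notin V_A$. The function $f(x)=e_i\prod_{u\in A}x^1_{i+u}$ has $\partial_Af(z)=e_i\prod_{u\in A}z^1_u$. It violates Eq (\ref{eq:closure}) for every $M>0$.

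(b) Suppose that Condition \ref{cond} fails at $i$. Then each term of $f(x)_i$ in Eq (\ref{eq:E}) is independent of at least one input pixel. Hence the nonzero bounded functional
\[
f\mapsto\int_{K_M}f(x)_i\prod_{y\in\Omega_0}x^1_y\,dx
\]
on $L^p$ vanishes on all networks.

Now suppose that the condition holds. Fix $i$, choose $s\in S_N$ with $i+s$ global, and put $\tau=T(i+s)$ and $A=\Omega_0-i$. Then $A\subset s+W(\tau)$. Let $F$ be a continuous real function on $\R^{c\times\Omega_0}$ that vanishes whenever some pixel is zero. The function
\[
f(x)_{i'}=\chi_{s,\tau}(i')\,F\big((\bar x_{y+i'-i})_{y\in\Omega_0}\big)
\]
belongs to $\cE$. A non-empty finite set contains no other translate of itself, so $f(x)_{i'}=0$ for $i'\ne i$. Thus $f=Fe_i$. The tensors having a zero pixel form a closed null set, so such functions $F$ are dense in $L^p(K_M)$. Summing over $i$ proves the $L^p$-UAP.
\end{nameproof}

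Two consequences will be used repeatedly. We order $\Z^D$ lexicographically, and note that this order is translation invariant.

\begin{corollary}\label{cor:locate}
Suppose that, for every $i\in\Omega_N$, there is a global $j\in i+S_N$ such that no $j'>j$ has the type $T(j)$. Then $\cA$ has the UAP.
\end{corollary}
\begin{proof}
Let $i\in P_A$, and put $s=j-i$ and $\tau=T(j)$. Since $i+A\subset\Omega_0\subset j+W(\tau)$, we have $\chi_{s,\tau}|_{P_A}\in V_A$. This function is $1$ at $i$ and $0$ at every $i'>i$. As $i$ ranges over $P_A$, these functions form a triangular basis of $\R^{P_A}$.
\end{proof}

\begin{corollary}\label{cor:extra}
Suppose that $\cA$ has the $L^p$-UAP. Insert a new first layer from $\Omega_0$ to $\Omega_0$ whose kernel contains $0$. Then the resulting architecture has the UAP.
\end{corollary}
\begin{proof}
By setting weights to zero, we may take the new kernel to be $\{0\}$. A global position $j$ of $\cA$ stays global. Its new type includes the old admissible words of length $N-1$, whose sums form the set $\Omega_0-j$. If $j+t$ has the same new type, then $\Omega_0+t\subset\Omega_0$, so $t=0$. Now apply Corollary \ref{cor:locate}.
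\end{proof}

\subsection{Minimum Depth for the Universal Approximation Property of CNNs with Arbitrary Kernel Sizes}\label{sec:interval}
In the setting of Theorem \ref{thm:interval}, put $n=d-1$ and
\[
a'=a-a_N,\qquad a''=a'-a_1,\qquad b'=b-b_N,\qquad b''=b'-b_1 .
\]
Then $\ell_-=a''+a_N$ if $a''+b'\ge n$, and $\ell_+=b''+b_N$ if $a'+b''\ge n$. In the remaining cases they are zero. Define
\begin{align*}
\pi(j)&:=\big(\min\{j-1,a''\},\ \min\{d-j,b''\}\big),\\
J_A&:=\{s\in S_N:A\subset s+[-a',b']\}.
\end{align*}

\begin{lemma}\label{lem:interval}
$V_A$ is spanned by the functions $i\mapsto\phi(i+s)$ on $P_A$, where $s\in J_A$, and $\phi$ is a function of $\pi(j)$ for $j\in[1,d]$ and vanishes outside $[1,d]$.
\end{lemma}
\begin{proof}
All partial sums of words of length at most $N-2$ lie in $[-a'',b'']$, so $\pi(j)$ determines $T(j)$. Conversely, every $v\in[-a'',b'']$ is the sum of a word of length $N-2$ whose nonzero letters have the same sign. Such a word is admissible at $j$ exactly when $j+v\in[1,d]$. Hence $T(j)$ determines $\pi(j)$.

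The same argument with words of length $N-1$ gives $R(j)=[1,d]\cap[j-a',j+b']$. If $\chi_{s,\tau}(i)=1$ for some $i\in P_A$, it follows that
\[
A\subset s+W(\tau)\iff i+A\subset R(i+s)\iff s\in J_A .
\]
For $A=\emptyset$, the constant function is obtained with $s=0$.
\end{proof}

We begin with the obstruction.

\begin{proposition}\label{prop:necessary}
If Eq (\ref{eq:interval}) fails, then $V_A\neq\R^{P_A}$ for some pattern $A$.
\end{proposition}
\begin{proof}
If $b<n$, take $A=[0,n]$. Then $P_A=\{1\}$ and $J_A=\emptyset$, so $V_A=0$. The case $a<n$ is symmetric.

If $\ell_-+\ell_+<n$, put $i=\ell_-+1$, so that $i\le n-\ell_+$. Take $A=[1-i,n-i]$, for which $P_A=\{i,i+1\}$. For $s\in J_A$, the position $j=i+s$ satisfies
\[
\max\{i-a_N,\ n-b'\}\le j\le\min\{i+b_N,\ 1+a'\}.
\]
If $a''+b'\ge n$, then $i-a_N=a''+1$, and otherwise $n-b'\ge a''+1$. If $a'+b''\ge n$, then $i+b_N\le n-b''$, and otherwise $1+a'\le n-b''$. In all cases $a''+1\le j\le n-b''$. Thus $j$ and $j+1$ lie in $[1,d]$, and $\pi(j)=\pi(j+1)=(a'',b'')$. By Lemma \ref{lem:interval}, $V_A$ contains only constant functions.
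\end{proof}

\begin{proposition}\label{prop:sufficient}
If Eq (\ref{eq:interval}) holds, then $V_A=\R^{P_A}$ for every pattern $A$.
\end{proposition}
The proof is in \ref{app:sufficient}. It places every step function of the interval $P_A$ in $V_A$. The left boundary supplies the steps up to position $\ell_-$, and the right boundary supplies the others.

Theorem \ref{thm:interval} follows from Theorem \ref{thm:criterion} and Propositions \ref{prop:necessary} and \ref{prop:sufficient}.

\begin{corollary}\label{cor:constant}
Let every kernel be $[-a_1,b_1]$, where $k:=\min\{a_1,b_1\}\ge1$, and put $\Delta=\lceil(d-1)/k\rceil$. Depth two has the UAP if and only if $\Delta\le1$. A depth $N\ge3$ has the UAP if and only if $N\ge\Delta$.
\end{corollary}
\begin{proof}
The inequality $\min\{a,b\}\ge n$ means $N\ge\Delta$. If it holds and $N\ge3$, then $a''+b'$ and $a'+b''$ are at least $(2N-3)k\ge Nk\ge n$. Hence $\ell_-+\ell_+\ge2(N-1)k\ge n$.

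For $N=2$, we have $\ell_-=a_1$ if $b_1\ge n$, and $\ell_+=b_1$ if $a_1\ge n$, and they are zero otherwise. Their sum is at least $n$ exactly when $k\ge n$.
\end{proof}

\subsection{Minimum Depth for the Universal Approximation Property of Dilated and Strided CNNs}\label{sec:dilation}
As before, the lower bound comes first.

\begin{proposition}\label{prop:count}
Let $\Omega_0=\Omega_N=[1,d]$ and $|S_l|\le m$ for all $l$. If Condition \ref{cond} holds, then $m^{N-1}\ge d+\lceil d/m\rceil-1$.
\end{proposition}
\begin{proof}
Let $Q$ be the set of global positions. Since $[1,d]\subset Q-S_N$, we have $|Q|\ge\lceil d/m\rceil$. The set $[1,d]-Q$ has at least $d+|Q|-1$ elements. It is contained in $S_1+\dots+S_{N-1}$, which has at most $m^{N-1}$ elements.
\end{proof}

\begin{proposition}\label{prop:construct}
Let $d,n\in\N$ and $m=2k+1\ge3$. Consider architectures with $\Omega_l=[1,d]$ and $S_l=r_l[-k,k]$.
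\begin{enumerate}[label=(\alph*)]
\item If $d+\lceil d/m\rceil-1\le m^n$, then one of depth $n+1$ satisfies Condition \ref{cond}.
\item If $d\le m^n$, then one of depth $n+2$ has the UAP.
\end{enumerate}
\end{proposition}
The proof is in \ref{app:construct}. Exponential growth of the receptive field under dilation is well known \citep{yu}. To match the counting bound, however, every path must also stay inside the domain. We achieve this by letting the dilations \textit{decrease} through the middle layers.

Theorem \ref{thm:dilation} follows from Propositions \ref{prop:count} and \ref{prop:construct}, Theorem \ref{thm:criterion}(b), and Corollary \ref{cor:extra}. For $d=224$ and $m=3$, we have $224\le3^5<298$, so $N^*=7$. The construction gives $(r_1,\dots,r_7)=(75,75,27,9,3,1,75)$.

\begin{remark}\label{rem:doubling}
Let $\Omega_l=[1,d]$ and $S_l=2^{l-1}[-1,1]$. If $2^{N-1}\ge d$, binary expansion shows that every position is global, so the $L^p$-UAP holds. For even $d$, however, the UAP fails at every depth. On the input $0$, the first layer returns a spatially constant tensor $y$. All later offsets are even, so the later layers preserve the relations $\bar y_{2i-1}=\bar y_{2i}$ for $i\in\Z$.
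\end{remark}

\section{Universal Approximation Property of Multidimensional CNNs}
Theorem \ref{thm:criterion} holds for every $D$. We now derive explicit multidimensional depths from it.

\subsection{Minimum Depth on Rectangular Domains}
We call an architecture a \textit{product} if all of its domains and kernels are Cartesian products of $D$ subsets of $\Z$. Each axis $\nu$ then carries a one-dimensional architecture $\cA^\nu$.

\begin{lemma}\label{lem:product}
A product architecture satisfies Condition \ref{cond} if and only if every $\cA^\nu$ does. If its domains are all equal and its kernels contain $0$, then it has the UAP if and only if every $\cA^\nu$ does.
\end{lemma}
The proof is in \ref{app:product}.

\begin{theorem}\label{thm:box}
Let $\Omega=\prod_{\nu=1}^D[1,d_\nu]$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Omega_l=\Omega$ and $S_l=\prod_\nu[-a_{l,\nu},b_{l,\nu}]$ with $a_{l,\nu},b_{l,\nu}\ge0$. The UAP holds if and only if Eq (\ref{eq:interval}) holds on every axis.
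\item Suppose moreover that all kernels equal $\prod_\nu[-a_\nu,b_\nu]$ with $a_\nu,b_\nu\ge1$, and put $\Delta=\max_\nu\lceil(d_\nu-1)/\min\{a_\nu,b_\nu\}\rceil$. The minimum depth for the UAP is $2$ if $\Delta\le1$, and $\max\{3,\Delta\}$ otherwise.
\item If $d=\max_\nu d_\nu\ge2$, the depths in Theorem \ref{thm:dilation} remain valid for product architectures with $\Omega_0=\Omega_N=\Omega$ and kernels of at most $m$ points per axis. The dilations are chosen separately on each axis.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:product}, (a) follows from Theorem \ref{thm:interval} and (b) from Corollary \ref{cor:constant}. For (c), apply Proposition \ref{prop:count} on a longest axis, and Proposition \ref{prop:construct} with the same $n$ on all axes. Then use Theorem \ref{thm:criterion}(b) and Corollary \ref{cor:extra}.
\end{proof}

\subsection{Minimum Depth on Arbitrary Domains}
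Let all layers share a finite domain $\Omega\subset\Z^D$ with $|\Omega|\ge2$ and a kernel $S\ni0$. Draw an arc from $i\in\Omega$ to each point of $(i+S)\cap\Omega$. Let $\ecc(j)$ be the largest directed distance from $j$ to a point of $\Omega$, and put
\begin{equation}
\Delta:=\max_{j\in\Omega}\ecc(j),\qquad\rho:=1+\max_{i\in\Omega}\ \min_{j\in(i+S)\cap\Omega}\ecc(j).
\end{equation}

\begin{theorem}\label{thm:domain}
If $\Delta=\infty$, no depth has the $L^p$-UAP. Otherwise, let $N^*$ be the minimum depth for the UAP.
\begin{enumerate}[label=(\alph*)]
\item The minimum depth for the $L^p$-UAP is $\rho$, and $\Delta\le\rho\le N^*\le\Delta+1$.
\item Let $S=\{s\in\Z^D:\|s\|\le k\}$, where $k\in\N$ and the norm is integer-valued on $\Z^D$. If $\rho\ge2k+2$, then $N^*=\rho$.
\end{enumerate}
\end{theorem}
The proof is in \ref{app:domain}. Part (b) covers cubic and diamond kernels. After rescaling the norm, it covers the lattice points of every full-dimensional lattice polytope symmetric about $0$.

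\begin{remark}
Both $\Delta$ and $\Delta+1$ occur at arbitrarily large depths. For the five-point cross kernel on a $d\times d$ grid with $d\ge3$, we have $\rho=\Delta=2d-2$, so $N^*=\Delta$. For the $3\times3$ kernel on the ring $\{i\in\Z^2:|i_1|+|i_2|=n\}$, the graph is a cycle of length $4n$, so $N^*=\rho=2n+1=\Delta+1$.
\end{remark}

\section{Conclusion}
We described the closure of every zero-padding convolutional architecture and reduced its UAP to finitely many rank conditions. This gives exact thresholds for all rectangular kernel sizes, and it shows that dilation reduces the required depth from linear to logarithmic.

In the cases of Theorems \ref{thm:dilation} and \ref{thm:domain} where the bounds do not meet, our formulas leave two consecutive values for the uniform minimum depth. Theorem \ref{thm:criterion} decides any given architecture, but we have no closed formula for those cases. We also do not bound the number of channels, and max pooling lies outside our model.

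\appendix
\section{Proofs in Section 4}
\subsection{Proof of Lemma \ref{lem:hidden}}\label{app:hidden}
\begin{proof}
Fix a compact set $K$. Let $\cF_l$ be the set of networks formed by the first $l$ layers with one output channel, viewed as functions of $(x,j)\in K\times\Omega_l$. Let $\cH_l$ be the span of $\{\sigma\circ f:f\in\cF_l\}$. For $s\in S_{l+1}$ and $j\in\Omega_{l+1}$, let $(U_sh)(x,j)$ equal $h(x,j+s)$ if $j+s\in\Omega_l$, and $0$ otherwise. Running networks in parallel shows that
\begin{equation}\label{eq:recursion}
\cF_{l+1}=\R+\sum_{s\in S_{l+1}}U_s\cH_l .
\end{equation}
In particular, every $\cF_l$ is a vector space containing the constants.

Let $\cG_l$ be the set of functions $h(x,j)=g_\tau(\bar x_{j+W_l(\tau)})$, where $\tau=T_l(j)$ and each $g_\tau$ is continuous. Then $\cE=\R+\sum_{s\in S_N}U_s\cG_{N-1}$. By Eq (\ref{eq:recursion}), it suffices to prove
\begin{equation}\label{eq:sandwich}
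\cH_l\subset\cG_l\subset\overline{\cH_l}\qquad\text{for }l\in[1,N-1].
\end{equation}
We use two facts.

First, sorting words by their first letter shows that $T_{l+1}(j)$ and the list $(T_l(j+s))_{s\in S_{l+1}}$ determine each other, and that
\begin{equation}\label{eq:window}
W_{l+1}(T_{l+1}(j))=\bigcup_{s\in S_{l+1},\ j+s\in\Omega_l}\big(s+W_l(T_l(j+s))\big).
\end{equation}

Second, for every continuous $F:\R^n\to\R$,
\begin{equation}\label{eq:compose}
v_1,\dots,v_n\in\overline{\cF_l}\quad\Longrightarrow\quad F(v_1,\dots,v_n)\in\overline{\cH_l}.
\end{equation}
Indeed, the range of $(v_1,\dots,v_n)$ is compact. By \citet{leshno}, $F(v_1,\dots,v_n)$ is a uniform limit of linear combinations of functions $\sigma\circ v$, where $v\in\overline{\cF_l}$ is an affine function of $v_1,\dots,v_n$. Each $\sigma\circ v$ lies in $\overline{\cH_l}$ because $\sigma$ is uniformly continuous on bounded sets.

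We now prove Eq (\ref{eq:sandwich}) by induction. For $l=1$ there is one type, and $\cF_1$ consists of the affine functions of $\bar x_{j+S_1}$. The first inclusion is clear, and the second follows from Eq (\ref{eq:compose}).

Assume the claim for $l$. The first fact gives $U_s\cG_l\subset\cG_{l+1}$, so $\cF_{l+1}\subset\cG_{l+1}$. The vector space $\cG_{l+1}$ is closed under composition with $\sigma$, and hence $\cH_{l+1}\subset\cG_{l+1}$.

For the other inclusion, Eq (\ref{eq:recursion}) and the induction hypothesis give $U_s\cG_l\subset\overline{\cF_{l+1}}$. Let $\xi_{s,\tau}(j)$ be the indicator of $T_l(j+s)=\tau$. Then $\overline{\cF_{l+1}}$ contains the finitely many functions
\[
\xi_{s,\tau}(j)\qquad\text{and}\qquad\xi_{s,\tau}(j)\,\bar x^\alpha_{j+s+u}\quad(u\in W_l(\tau),\ \alpha\in[1,c]).
\]
The indicator of a type $\theta$ of layer $l+1$ is a product of factors $\xi_{s,\tau}$ and $1-\xi_{s,\tau}$. By Eq (\ref{eq:window}), each component of $\bar x_{j+W_{l+1}(\theta)}$ agrees with one function of the second kind on all positions of type $\theta$. Every element of $\cG_{l+1}$ is therefore a continuous function of the displayed functions. By Eq (\ref{eq:compose}), it lies in $\overline{\cH_{l+1}}$.
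\end{proof}

\subsection{Proof of Proposition \ref{prop:sufficient}}\label{app:sufficient}
\begin{proof}
Replacing $A$ by the smallest interval containing $A\cup\{0\}$ preserves $P_A$ and can only shrink $J_A$. By Lemma \ref{lem:interval}, we may thus assume $A=[u_-,u_+]$ with $u_-\le0\le u_+$ and $u_+-u_-\le n$. Then $P_A=[1-u_-,d-u_+]$ and $J_A=[s_-,s_+]$, where
\[
s_-=\max\{-a_N,\ u_+-b'\},\qquad s_+=\min\{b_N,\ u_-+a'\}.
\]

\paragraph{Step 1. The constant function}
We have $a'+b'\ge n$, since otherwise $\ell_-=\ell_+=0<n$. Together with $a,b\ge n$, this gives $s_-\le s_+$. Also $s_-\le u_+$ and $s_+\ge u_-$. Hence there is an $s\in J_A\cap A$. For this $s$ we have $P_A+s\subset[1,d]$, so $1\in V_A$.

\paragraph{Step 2. The step functions}
Let $i,i+1\in P_A$, so that $i+u_-\ge1$ and $i+u_+\le n$. We claim that the indicator of $\{i'\in P_A:i'>i\}$ lies in $V_A$. Since $\ell_-+\ell_+\ge n$, either $i\le\ell_-$ or $d-i\le\ell_+$.

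Suppose that $i\le\ell_-$. Then $\ell_->0$, so $a''+b'\ge n$ and $i\le a''+a_N$. It follows that
\[
i+s_-=\max\{i-a_N,\ i+u_+-b'\}\le a''.
\]
Put $s=\max\{s_-,-i\}$. Because $-i<u_-\le s_+$, we have
\[
s\in J_A,\qquad s\le u_+,\qquad 0\le i+s\le a''.
\]
Let $\phi$ be the indicator of the set of $j\in[1,d]$ with $\min\{j-1,a''\}\ge i+s$. This set equals $[i+s+1,d]$. Every $i'\in P_A$ satisfies $i'+s\le d$, so $\phi(i'+s)=1$ exactly when $i'>i$. Lemma \ref{lem:interval} proves the claim.

If $d-i\le\ell_+$, apply the same argument after the reflection $j\mapsto d+1-j$. It gives the indicator of $\{i'\le i\}$, and the claim follows from Step 1.

The constant function and the step functions span $\R^{P_A}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:construct}}\label{app:construct}
\begin{lemma}\label{lem:digits}
Let $1\le r\le m^{n-1}$ and $h=\lfloor r/2\rfloor$. Every integer $v$ with $|v|\le kr+h$ is a sum of $n$ letters, taken in order from
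\[
[-k,k],\quad m[-k,k],\quad\dots,\quad m^{n-2}[-k,k],\quad r[-k,k],
\]
such that all proper partial sums lie in $[-h,h]$. (For $n=1$, only the last set occurs.) Moreover, $2(kr+h)+1\ge mr$.
\end{lemma}
\begin{proof}
Since $2h+1\ge r$, the last assertion holds, and we can write $v=u+\varepsilon r$ with $|u|\le h$ and $|\varepsilon|\le k$. As $m$ is odd, $|u|\le(m^{n-1}-1)/2$. Thus $u=\sum_{\mu=0}^{n-2}\varepsilon_\mu m^\mu$ with digits $\varepsilon_\mu\in[-k,k]$. The sum of the first $\mu$ terms is the residue of $u$ modulo $m^\mu$ of least absolute value. Its absolute value is therefore at most $|u|$.
\end{proof}

\begin{nameproof}{Proof of Proposition \ref{prop:construct}}
If $d=1$, the only position is global, and Corollary \ref{cor:locate} applies. Let $d\ge2$, and put
\[
r=\lceil d/m\rceil,\qquad q=\lfloor(d-r)/2\rfloor,\qquad Q=[q+1,q+r].
\]
Then $2r\le d\le mr$. The two margins of $Q$ in $[1,d]$ have lengths $q$ and $\lceil(d-r)/2\rceil$, and both lie between $q$ and $kr$. Hence
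\begin{equation}\label{eq:Q}
Q+[-q,q]\subset[1,d]\subset Q+r[-k,k].
\end{equation}
In both parts we take $r_N=r$, so that $i+S_N$ meets $Q$ for every $i\in[1,d]$.

(a) For $j\in Q$ and $y\in[1,d]$, we have $|y-j|\le G:=\lceil(d+r)/2\rceil-1$. The number $2G+1$ is the least odd integer that is at least $d+r-1$, so $2G+1\le m^n$. Put $r'=\lceil(2G+1)/m\rceil$. Then $r'\le m^{n-1}$. Also $r'\le\lceil(d+r)/3\rceil\le d-r$ because $2r\le d$, so $h':=\lfloor r'/2\rfloor\le q$. Choose
\[
(r_n,\dots,r_2,r_1)=(1,m,\dots,m^{n-2},r').
\]
By Lemma \ref{lem:digits}, $kr'+h'\ge(mr'-1)/2\ge G$. Hence $y-j$ is the sum of a word of length $n$ whose proper partial sums lie in $[-q,q]$. By Eq (\ref{eq:Q}), this word is admissible at $j$. Thus every $j\in Q$ is global.

(b) Now $r\le m^{n-1}$ and $h:=\lfloor r/2\rfloor\le q$. Put $H=kr+h$, so that $2H+1\ge d$. Choose
\[
(r_{n+1},\dots,r_3,r_2)=(1,m,\dots,m^{n-2},r),\qquad r_1=r .
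\]
Fix $j\in Q$. For $|v|\le H$, Lemma \ref{lem:digits} and Eq (\ref{eq:Q}) give a word $\omega_v$ of length $n=N-2$ and sum $v$ whose proper prefixes belong to $T(j)$. Therefore $\omega_v\in T(j)$ if and only if $j+v\in[1,d]$.

We first show that $j$ is global. Every $y\in[1,d]$ satisfies $|y-j|\le kr+r-1$. If $|y-j|\le H$, append the letter $0$ to $\omega_{y-j}$. Otherwise, move $y$ by $r$ toward $j$ to obtain $y'$. This point lies between $j$ and $y$, and $|y'-j|\le H$. Append the letter $y-y'\in S_1$ to $\omega_{y'-j}$. In both cases we obtain an admissible word ending at $y$.

Next, suppose that $T(j')=T(j)$. The proper prefixes of $\omega_v$ are then admissible at $j'$ as well. For all $|v|\le H$, it follows that $j+v\in[1,d]$ if and only if $j'+v\in[1,d]$. Thus
\[
\min\{j-1,H\}=\min\{j'-1,H\},\qquad\min\{d-j,H\}=\min\{d-j',H\}.
\]
If $j\ne j'$, both positions must lie in $[H+1,d-H]$. This is impossible because $d\le2H+1$. Corollary \ref{cor:locate} now gives the UAP.
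\end{nameproof}

\section{Proofs in Section 5}
\subsection{Proof of Lemma \ref{lem:product}}\label{app:product}
\begin{proof}
A word is admissible exactly when its projection to each axis is admissible. Hence receptive fields are products of one-dimensional receptive fields, which proves the first assertion.

Under the additional hypotheses, words of zeros are always admissible. Thus a type $\tau$ and the list $(\tau^\nu)_\nu$ of its one-dimensional types determine each other, and
\[
W(\tau)=\prod_\nu W(\tau^\nu),\qquad\chi_{s,\tau}=\bigotimes_\nu\chi_{s_\nu,\tau^\nu}.
\]
The constant function equals $\sum_\tau\chi_{0,\tau}$, so it is redundant in the definition of $V_\emptyset$. Let $A^\nu$ be the projections of a pattern $A$. Then $P_A=\prod_\nu P_{A^\nu}$. Moreover, $A\subset s+W(\tau)$ if and only if $A^\nu\subset s_\nu+W(\tau^\nu)$ for all $\nu$. Consequently,
\[
V_A=\bigotimes_\nu V_{A^\nu}.
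\]
By counting dimensions, $V_A=\R^{P_A}$ if and only if $V_{A^\nu}=\R^{P_{A^\nu}}$ for all $\nu$. Every pattern of $\cA^\nu$ occurs as some $A^\nu$, by setting the other coordinates to zero. Theorem \ref{thm:criterion}(a) completes the argument.
\end{proof}

\subsection{Proof of Theorem \ref{thm:domain}}\label{app:domain}
\begin{proof}
Admissible words correspond to walks in the graph, and the letter $0$ lets a walk pause. At depth $N$, a position $j$ is therefore global exactly when $\ecc(j)\le N-1$. So Condition \ref{cond} is equivalent to $N\ge\rho$. For $j\in(i+S)\cap\Omega$ we have $\ecc(i)\le1+\ecc(j)$, and hence $\Delta\le\rho$. Theorem \ref{thm:criterion}(b) gives all the $L^p$ assertions, as well as $N^*\ge\rho$.

(a) It remains to prove the UAP for $N=\Delta+1$. At this depth all positions are global. Let $y$ be the largest point of $\Omega$. Given $i\in\Omega$, take a walk of exactly $\Delta$ steps from $i$ to $y$, and let $j$ be its position after one step. The remaining $N-2$ steps form a word in $T(j)$. If $T(j+t)=T(j)$, then $y+t\in\Omega$, which excludes $t>0$. Corollary \ref{cor:locate} applies.

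(b) Let $N=\rho\ge2k+2$, and let $j$ be global. By Corollary \ref{cor:locate}, it suffices to exclude $T(j+t)=T(j)$ with $t\ne0$. Suppose that such a $t$ exists. Let $B$ be the set of points reachable from $j$ in at most $N-2$ steps. Equality of the types and the fact that $j$ is global give
\begin{equation}\label{eq:ball}
B+t\subset\Omega\subset B+S .
\end{equation}
Choose a linear functional $\varphi$ with $\varphi\le\|\cdot\|$ and $\varphi(t)=\|t\|$. Maximizing $\varphi$ over the sets in Eq (\ref{eq:ball}) yields $\|t\|\le k$.

Put $\mu=\lfloor k/\|t\|\rfloor\ge1$. Then $S$ contains $ht$ for all $h\in[-\mu,\mu]$. Since $2\mu\|t\|\ge(\mu+1)\|t\|>k$ and $\|t\|$ is an integer, we have $2\mu\|t\|\ge k+1$.

Put $L=\mu(N-2)$. Suppose that $j,j+t,\dots,j+ht\in\Omega$ for some $h\in[0,L]$. Walking along these points shows that $j+ht\in B$, so $j+(h+1)t\in\Omega$ by Eq (\ref{eq:ball}). By induction, $j+(L+1)t\in\Omega$. This induction uses only the first inclusion of Eq (\ref{eq:ball}), which needs only equality of the types. We may therefore repeat it from $j+t$ in the direction $-t$, and obtain $j-Lt\in\Omega$.

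Each step of a walk has norm at most $k$, and these two points are joined by a walk of at most $\Delta\le N$ steps. Therefore,
\[
kN\ge(2L+1)\|t\|\ge(k+1)(N-2)+1 .
\]
This gives $N\le2k+1$, a contradiction.
\end{proof}

\end{document}
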